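# The memory cost of statistical inference using SGD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many observations a one-pass algorithm with $S$ bits of memory needs to give a root-$n$ confidence interval for one coefficient of a $p$-dimensional regression. For well-conditioned Gaussian linear regression the answer is $n\asymp p\log(p^2/S)$, throughout the range $p\log^3p\le S\le p^2/\log p$. Well above this threshold, fixed step size SGD with a suitable burn-in is asymptotically efficient. Well below it, no algorithm attains any polynomial rate. In particular, when $2p\le n=O(p)$, every valid interval computed with $o(p^2)$ bits has worst-case length at least $n^{-o(1)}$. In the same regime least squares gives intervals of length $O(n^{-1/2})$, and SGD estimates the parameter vector at the optimal rate. The lower bound also holds for logistic regression.

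## 1 Introduction

An $M$-estimate is usually reported with a confidence interval for a coefficient of interest, or a test that this coefficient is zero. The classical tools are the sandwich formula, which needs a $p\times p$ Hessian, and the bootstrap, which revisits the whole data set. Stochastic gradient descent (SGD) needs only a few vectors. Li, Liu, Kyrillidis and Caramanis [LLKC18] proposed to carry out inference at this lower cost, using averages over segments of a fixed step size SGD run. Many related procedures now exist, and in fixed dimension they match the classical ones asymptotically.

These procedures are meant for problems whose Hessian is too large to store. It is therefore natural to ask whether, in high dimension, anything is lost by not storing it. For point estimation in well-conditioned least squares, only a constant factor is lost [BM13].

We show that inference can lose almost the entire rate of convergence. For $2p\le n=O(p)$ and bounded condition number, the situation is as follows.

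| Method | Memory | Squared error of the vector | Interval length for one coefficient |
|---|---|---|---|
| Least squares | $O(p^2)$ numbers | $O(p/n)$ | $O(n^{-1/2})$ |
| Best one-pass algorithm | $p\log^3p\le S=o(p^2)$ bits | $O(p/n)$ | $n^{-o(1)}$ |

**Outline and main contributions:** Section 2 defines the problem. Section 3 gives a procedure and our two theorems. Theorem 1, the main result, is a lower bound for all one-pass algorithms, with no restriction on their update rule or running time. It rules out polynomially short intervals when $n=o(p\log(p^2/S))$. Theorem 2 shows that fixed step size SGD attains this threshold. For $S\le p^{2-\epsilon}$, it also matches the rate below the threshold, up to a constant in the exponent. We then explain the results informally and extend the lower bound to logistic regression. Section 4 covers related work and Section 5 states the limits of the results. Proofs are in the appendix.

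## 2 Statistical inference for $M$-estimators with limited memory

We observe $n$ independent copies of $(X,y)$, where
$$X\sim\mathcal N(0,H),\qquad y=X^\top\theta^\star+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\sigma^2)\text{ independent of }X .$$
Fix any $\kappa>1$, and let $\mathcal P$ be the class of such laws with $X\in\mathbb R^p$ and
$$I\preceq H\preceq\kappa I,\qquad 1\le\sigma^2\le\kappa,\qquad \|\theta^\star\|\le1 .$$
Here $\|\cdot\|$ is the Euclidean or operator norm. The positive constants $c,C$ depend only on $\kappa$ and may change from line to line.

The vector $\theta^\star$ minimizes the population squared loss, and its sandwich covariance is $V=\sigma^2H^{-1}$. Our target is $\theta_1^\star$. If $H$ were known, averaging $y_i\,e_1^\top H^{-1}X_i$ would estimate it at rate $n^{-1/2}$ with a single counter. With $H$ unknown and $n\ge2p$, the usual least squares $t$-interval is exact and has length of order $n^{-1/2}$.

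An *$S$-bit algorithm* keeps a state $M_i\in\{0,1\}^S$ and updates it by
$$M_i=\phi_i(M_{i-1},X_i,y_i,\omega).$$
Its output is a function of $(M_n,\omega)$. The maps are arbitrary measurable functions. The seed $\omega$ is independent of the data and is not charged to the memory.

Let $L(n,p,S)$ be the infimum of all $\ell$ for which some $S$-bit algorithm outputs an interval such that, under every law in $\mathcal P$:

- it contains $\theta_1^\star$ with probability at least $0.95$;
- its length is at most $\ell$ with probability at least $1/2$.

The behavior of $L$ is governed by
$$\Gamma=\frac pn\,\log\frac{p^2}{S}.$$

## 3 Statistical inference using SGD, and its limits

We use mini-batch SGD with step size $\eta=1/(2\kappa)$. On a fresh batch of size $m$, the update is
$$\theta\leftarrow\theta-\frac\eta m\sum_{i\in\text{batch}}X_i(X_i^\top\theta-y_i).\tag{1}$$
The procedure has a memory parameter $s\in\{1,\dots,p\}$ and three stages.

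*Burn-in with replicas:* Draw independent $z_1,\dots,z_s\sim\mathcal N(0,I_p)$. Run $s+1$ copies of (1), started at $0,z_1,\dots,z_s$, on the same batches of size $100p$. Stop after $b=\lceil4\kappa\log(C_1p/s)\rceil$ steps, where $C_1$ is a large absolute constant. These steps compose to an affine map $\theta\mapsto A\theta+u$, so the copies provide $u$ and $Az_1,\dots,Az_s$.

*Correction:* The fixed point of that map is $\sum_jA^ju$. Estimate it by
$$\theta_0=\sum_{j=0}^{j_0}\frac{(s-j)!}{s!}\sum_{i_1,\dots,i_j\text{ distinct}}(Az_{i_1}z_{i_1}^\top)\cdots(Az_{i_j}z_{i_j}^\top)\,u,\qquad j_0=\lfloor\min(s/2,\log p)\rfloor.\tag{2}$$
For $s=1$ this is $\theta_0=u$, an ordinary burn-in.

*Segment averages:* Continue (1) from $\theta_0$ with $m=\lceil p^{2/3}n^{1/3}\rceil$. Following [LLKC18], split the run into $R$ segments of $t$ iterates, with $t$ as large as the remaining data permit. Let $\bar\theta^{(1)},\dots,\bar\theta^{(R)}$ be the segment averages. Report the Student interval computed from their first coordinates.

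### 3.1 Theoretical guarantees

The first theorem concerns testing whether a coefficient is zero.

**Theorem 1.** *There is a constant $C$ with the following property. Suppose $n\ge p$, $S\ge1$ and $\Gamma\ge C$. Then there are priors $\pi_0,\pi_1$ on $\mathcal P$ with*
$$\theta_1^\star=0\ \text{ under }\pi_0,\qquad\theta_1^\star\ge p^{-C/\log\Gamma}\ \text{ under }\pi_1,$$
*such that, for every $S$-bit algorithm, the laws of its output under $\pi_0$ and $\pi_1$ are within total variation distance $1/\log p$.*

The second theorem gives the corresponding upper bounds.

**Theorem 2.** *(a) Fix $R\ge2$. If $p\to\infty$ and $n/(p\log(ep/s))\to\infty$, then, uniformly over $\mathcal P$,*
$$\sqrt{\frac{n}{RV_{11}}}\,\big(\bar\theta^{(i)}_1-\theta_1^\star\big)_{i\le R}\ \longrightarrow\ \mathcal N(0,I_R)$$
*in distribution. The procedure can be run with $O(sp\log^2n)$ bits.*

*(b) Let $p$ be large, $n\ge p$, and $\Gamma_0=(p\log p)/n\ge3$. Run (1) from zero for $k=\lfloor\log p/(4\log\Gamma_0)\rfloor$ steps with $m=\lfloor n/k\rfloor$. An interval of length $p^{-c/\log\Gamma_0}$, centered at the first coordinate of the last iterate, has coverage at least $0.95$ on $\mathcal P$. It can be computed with $O(p\log^2p)$ bits.*

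**Corollary 1.** *Let $p$ be large, $p\le n\le p^2$, and $p\log^3p\le S\le p^2/\log p$.*

1. *If $\Gamma\le c$, then $L(n,p,S)\le Cn^{-1/2}$.*
2. *If $\Gamma\ge C$, then $L(n,p,S)\ge p^{-C/\log\Gamma}$. This part holds for every $S\ge1$.*
3. *If $\Gamma\ge C$ and $S\le p^{2-\epsilon}$, then $L(n,p,S)\le p^{-c_\epsilon/\log\Gamma}$, where $c_\epsilon>0$ depends only on $\kappa$ and $\epsilon$.*

*Discussion.* Root-$n$ inference is thus possible exactly when $n\gtrsim p\log(p^2/S)$. When $\Gamma\to0$, the mean of the segment averages has the efficient asymptotic variance $V_{11}/n$. When $\Gamma\to\infty$, no polynomial rate is possible.

For $n\asymp p$, any polynomial rate requires $\Omega(p^2)$ bits. In this regime, every memory budget between $p\log^3p$ and $p^{2-\epsilon}$ gives the optimal length
$$\exp\big(-\Theta(\log p/\log\log p)\big),$$
and ordinary SGD attains it.

Estimation of the vector has no such transition. Averaged SGD satisfies $\mathbb E\|\bar\theta-\theta^\star\|^2\le Cp/n$ on $\mathcal P$ [BM13]. By Markov's inequality, intervals of length $Cn^{-1/2}$ then have 95% coverage *on average over the coordinates*. Theorem 1 shows that this guarantee cannot be given for a designated coordinate.

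### 3.2 Intuitive interpretation via paths through the data

This subsection is informal. Expand
$$\theta_1^\star=\eta\sum_{j\ge0}e_1^\top(I-\eta H)^j\,\mathbb E[Xy].$$
Truncating after $k$ terms leaves a bias of order $e^{-ck}$. For estimating the vector, a bias of norm $\sqrt{p/n}$ is harmless. For inference, the whole bias may lie in the coordinate of interest, so we need $k\asymp\log p$.

An unbiased estimate of the $k$-th term multiplies inner products along a path through $k$ distinct observations. Averaged over all paths within $m$ observations, its variance carries a factor of about $(p/m)^k$. Long paths are therefore usable only when $m\gtrsim p$.

Most paths jump back and forth in time. We show that each forward crossing of a fixed time point reduces a streaming algorithm's correlation with the path sum by a factor of about $(S/p^2)^{1/4}$. Split the stream into $T\asymp\log(p^2/S)$ blocks. The paths that survive move only $O(1)$ blocks per step, so each step has $O(n/T)$ observations to choose from. For removing bias, the effective sample size is $n/\log(p^2/S)$.

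### 3.3 Logistic regression

Consider the model used in the synthetic logistic experiments of [LLKC18]. The label $y$ is uniform on $\{-1,1\}$, and $X\mid y\sim\mathcal N(y\mu,\Sigma)$. Logistic regression is then well specified, with $\theta^\star=2\Sigma^{-1}\mu$. Let $\mathcal P_{\log}$ be the class of these laws with $I\preceq\Sigma\preceq\kappa I$ and $\|\mu\|\le1$.

**Corollary 2.** *Theorem 1 and part 2 of Corollary 1 hold with $\mathcal P_{\log}$ in place of $\mathcal P$.*

## 4 Related work

*Connection with stochastic approximation methods:* The central limit theorem for averaged SGD [PJ92] underlies batch means [CLTZ20], the online bootstrap [FXY18], HiGrad [SZ18] and random scaling [LLSS22]. Our averaging stage uses the standard decomposition of [PJ92, LLKC18]. In growing dimension, [ABG25] obtain intervals from the last iterate of least squares SGD, using $O(p)$ stored numbers, when $n\gtrsim p^{1+\delta}$. Theorem 2 gives efficiency under a weaker condition on $n$, in the narrower Gaussian model. Theorem 1 applies to every one-pass implementation of these methods with $o(p^2)$ bits.

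*Connection with bias correction:* Sums over paths of distinct observations appear in higher-order influence functions [RLTV08] and in the estimators of [KV18]. Formula (2) applies this device to the random starting points instead of the data. The works [KV18] and [Lu26] also study statistical limits caused by an unknown covariance. For $n\ge2p$ there is no statistical obstruction in our problem, so the loss in Theorem 1 is due to memory alone.

*Connection with memory lower bounds:* Memory-sample tradeoffs are known for sparse regression [SD15], parity learning [Raz16] and the detection of planted structures [GHPS26]. The closest results concern essentially noiseless Gaussian regression with subquadratic memory. There, recovering the vector to very small error $\epsilon$ needs $\Omega(p\log\log(1/\epsilon))$ observations [SSV19], a bound recently improved to $\Omega(p\log(1/\epsilon))$ [OAI26]. In our problem the noise has constant size, the vector can be estimated at the optimal rate, and the hard task has a one-bit answer. To our knowledge, this separation between estimation and inference is new.

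*Connection with graph streams:* Following a path in a randomly ordered graph stream has a factorial cost [CKKP22]. Lower bounds that multiply many small advantages appear in [GKKRW07, VY11, AN21]. These results are the conceptual precedents for Lemmas 1 and 2 below. Hiding information at the far end of a tridiagonal chain is a classical device in optimization [Nes04].

## 5 Discussion

The lower bound concerns one pass over the data. It does not cover repeated sampling from a stored data set, which is how the procedure of [LLKC18] was originally run. The upper bounds are proved only for the linear model, and we do not determine the dependence on $\kappa$. For $p^2/\log p<S\le p^2$, the upper and lower sample thresholds can differ by a factor of $\log\log p$. Finally, direct evaluation of (2) takes quasi-polynomial time. This step is unnecessary for $S\le p^{2-\epsilon}$, where $s=1$ already attains the threshold up to a constant.

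## A Proofs

A *complex Gaussian* matrix has independent real and imaginary parts, each with i.i.d. $\mathcal N(0,1)$ entries. The symbol $\top$ denotes transposition without conjugation, and $*$ denotes the conjugate transpose. We use Gaussian integration by parts, Wick's formula [Jan97], the Gaussian Poincaré inequality, and the following standard facts.

**(G1)** If $m\le d$, the singular values of a real standard Gaussian $m\times d$ matrix lie within $\sqrt m+x$ of $\sqrt d$, with probability at least $1-2e^{-x^2/2}$ [DS01].

**(G2)** Let $W,\widetilde W$ be independent real standard Gaussian arrays. For a polynomial $q$ and a bounded measurable $f$,
$$q(\partial_x)\,\mathbb Ef(x+W)\big|_{x=0}=\mathbb E\big[f(W)\,q(W+\mathrm i\widetilde W)\big].$$
This follows by differentiating the Gaussian density, because the Hermite polynomials satisfy $\mathrm{He}_j(w)=\mathbb E(w+\mathrm i\widetilde w)^j$ for standard normal $\widetilde w$.

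**(G3)** Let $B\sim\mathcal N(\nu,\Omega)$, and let $f$ be smooth with bounded derivatives. Along a smooth curve of means and positive semidefinite covariances, the derivative of $\mathbb Ef(B)$ is
$$\langle\dot\nu,\mathbb E\nabla f(B)\rangle+\tfrac12\langle\dot\Omega,\mathbb E\nabla^2f(B)\rangle.$$

### A.1 Proof of Theorem 1

The proof uses three lemmas. The first bounds the contribution of a path that repeatedly crosses one time point.

**Lemma 1.** *Let $\mathbf G,\mathbf F$ be independent finite families of independent complex Gaussian $m\times d$ matrices, with $2\le m\le d$. Take $G_1,\dots,G_r$ from $\mathbf G$ and $F_1,\dots,F_r$ from $\mathbf F$, with repetitions allowed. For fixed complex $m\times m$ matrices $K_l$, put*
$$Q=\operatorname{tr}\big(K_1G_1F_1^\top\cdots K_rG_rF_r^\top\big).$$
*Suppose $M=M(\mathbf G)$ takes at most $2^S$ values, where $r^2d\le S\le md$. Then, for every $f$ with $|f|\le1$,*
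$$\big|\mathbb E[f(M,\mathbf F)\,Q]\big|\le C^r(mdS)^{r/4}\prod_l\|K_l\|.$$

*Proof.* Assume $\|K_l\|=1$. Let $\mathbf G'$ be a conditionally independent copy of $\mathbf G$ given $M$, with $(\mathbf G,\mathbf G')$ independent of $\mathbf F$. By Cauchy–Schwarz,
$$|\mathbb E[fQ]|^2\le\mathbb E\big|\mathbb E[Q\mid M,\mathbf F]\big|^2=\mathbb E\big[Q(\mathbf G,\mathbf F)\,\overline{Q(\mathbf G',\mathbf F)}\big].\tag{3}$$
Put $Y_l=K_lG_l$ and $Y_l'=K_lG_l'$, and define
$$\xi=\max_{l,l'}\big|\operatorname{tr}\big(Y_l(Y'_{l'})^*\big)\big|,\qquad\zeta=\max_l\max(\|G_l\|,\|G_l'\|).$$
With subscripts taken modulo $r$,
$$Q=\sum_{i_1,\dots,i_r}\ \sum_{a_1,\dots,a_r}\ \prod_l(Y_l)_{i_la_l}(F_l)_{i_{l+1}a_l}.$$

Integrate over $\mathbf F$ in (3) by Wick's formula. Entries pair only with conjugated entries, so each pairing is given by a permutation $\pi$ of $\{1,\dots,r\}$ and has weight $0$ or $2^r$. In the term for $\pi$, the matrix $Y_l$ shares its column index with $Y'_{\pi(l)}$ and its row index with $Y'_{\pi(l-1)+1}$. Summing over the indices gives a product of traces of products of the $m\times m$ matrices $Y_l(Y'_{\pi(l)})^*$. Each $l$ occurs exactly once.

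Call $l$ a *break* if $\pi(l)\ne\pi(l-1)+1$. An index that is not a break is alone in its trace, and contributes at most $\xi$. A trace with $\ell\ge2$ factors has modulus at most $m\zeta^{2\ell}\le(\sqrt m\,\zeta^2)^\ell$. Hence the term of a permutation with $j$ breaks has modulus at most $2^r\xi^{r-j}(\sqrt m\,\zeta^2)^j$.

A permutation is determined by $\pi(1)$, its breaks, and its values at the breaks. There are therefore at most $r\binom rjr^j$ permutations with $j$ breaks, and (3) is at most
$$2^rr\,\mathbb E\big(\xi+r\sqrt m\,\zeta^2\big)^r.\tag{4}$$
Both $\mathbf G$ and $\mathbf G'$ are marginally Gaussian. By (G1), $\|r\sqrt m\,\zeta^2\|_{L^r}\le Cr\sqrt m\,d\le C\sqrt{mdS}$.

It remains to bound $\xi$. Let $\mathbb P_0$ be the law under which $\mathbf G$ and $\mathbf G'$ are independent. Their actual law has density
$$\rho=\sum_{w}\frac{\mathbf 1\{M(\mathbf G)=M(\mathbf G')=w\}}{\mathbb P(M=w)}$$
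with respect to $\mathbb P_0$, where $w$ ranges over values of positive probability. Thus $\mathbb E_0\rho=1$ and $\mathbb E_0\rho^2\le2^S$. Put $\alpha=S/r\ge2$, with conjugate exponent $\alpha'$. Interpolation gives
$$\|\rho\|_{L^{\alpha'}(\mathbb P_0)}\le\|\rho\|_{L^2(\mathbb P_0)}^{2/\alpha}\le2^r.$$
Under $\mathbb P_0$ and given $\mathbf G$, each trace defining $\xi$ is a centered Gaussian variable of variance at most $2\|G_l\|_F^2$. Since $r^2\le S\le md$, it follows that $\|\xi\|_{L^S(\mathbb P_0)}\le C\sqrt{Smd}$. Hölder's inequality now gives
$$\mathbb E\xi^r=\mathbb E_0[\rho\,\xi^r]\le(2C\sqrt{Smd})^r.$$
Substitute both bounds in (4) and take a square root. ∎

From now on $d=p-1$. Consider an $S$-bit algorithm with output in $[0,1]$, and fix its seed and the label vector $\mathbf y\in\mathbb R^n$. Its output is then a function $f$ of the $n\times p$ covariate matrix. Define
$$\bar f(B)=\mathbb Ef(B+W),$$
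where $W$ is real standard Gaussian. This function is smooth, with bounded derivatives of every order. For $v\in\mathbb R^d$ and an $n\times d$ matrix $Z$, let
$$q_v(Z)=\mathbf y^\top(ZZ^\top)^{k-1}Zv.$$
The differential operator $q_v(\partial)$ acts on columns $2,\dots,p$. The next lemma makes the effective sample size of Section 3.2 precise.

**Lemma 2.** *Suppose $n=Tm$, $2\le k\le m\le d/4$, and $k^2d\le S\le e^{-8T}md$. Then, for every $B$,*
$$|q_v(\partial)\bar f(B)|\le C^k\,Te^T\sqrt m\,(md)^{(k-1)/2}\,\|\mathbf y\|\,\|v\|.$$

*Proof.* Split the rows into $T$ consecutive blocks of size $m$. Then $q_v=\sum_\tau q_\tau$, where $\tau\in\{1,\dots,T\}^k$ and
$$q_\tau(Z)=\mathbf y_{\tau_1}^\top(Z_{\tau_1}Z_{\tau_2}^\top)\cdots(Z_{\tau_{k-1}}Z_{\tau_k}^\top)\,Z_{\tau_k}v.$$
Call the $k-1$ bracketed matrices *junctions*. Junction $j$ *crosses* the cut after block $a$ if $\tau_j\le a<\tau_{j+1}$.

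Fix $\tau$, and put $|\tau|=\sum_j|\tau_{j+1}-\tau_j|$. The total number of crossings over all cuts is $\sum_j(\tau_{j+1}-\tau_j)_+\ge(|\tau|-T)/2$. Choose a cut with the largest number $r$ of crossings. Then
$$r\ge\frac{|\tau|-T}{2T}.\tag{5}$$

Define $\tilde q(Z',Z'')$ from $q_\tau$ by using $Z''$ in the $r$ crossing junctions and $Z'$ everywhere else. Write $W=(W'+W'')/\sqrt2$, with $W',W''$ independent and standard. The polynomial is homogeneous of degree $2k-1$, so (G2) gives
$$q_\tau(\partial)\bar f(B)=2^{k-1/2}\,\mathbb E\Big[f\Big(B+\frac{W'+W''}{\sqrt2}\Big)\,\tilde q(Z',Z'')\Big].\tag{6}$$
Here $Z',Z''$ are independent complex Gaussian matrices whose real parts are the last $d$ columns of $W',W''$.

For any blocks $a,a'$, including $a=a'$,
$$\big\|\,\|Z'_a(Z'_{a'})^\top\|\,\big\|_{L^k}\le C\sqrt{md},\qquad\big\|\,\|Z'_av\|\,\big\|_{L^k}\le C\sqrt m\,\|v\|.\tag{7}$$
For the first bound, stack the real and imaginary parts of the distinct blocks into a matrix with at most $4m$ rows. By (G1), its Gram matrix differs from $dI$ by $C\sqrt{md}$ in $L^k$. When $a=a'$, the terms $dI$ from the real and imaginary parts cancel, since there is no conjugation. The second bound is the moment bound for a Gaussian vector.

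Suppose $r\ge1$. Condition on $Z'$ and on the first columns of $W',W''$. The state at the cut is then a function of the earlier blocks of $Z''$. The output is a function of that state and the later blocks. Moreover,
$$\tilde q=x^\top G_1F_1^\top K_2G_2F_2^\top\cdots K_rG_rF_r^\top x',$$
where the $G_l$ are earlier blocks of $Z''$, the $F_l$ are later blocks, and $x,x',K_2,\dots,K_r$ are fixed. Lemma 1 applies with $K_1=x'x^\top$. By (7) and Hölder's inequality,
$$\mathbb E\prod_l\|K_l\|\le C^k\sqrt m\,(md)^{(k-1-r)/2}\|\mathbf y\|\,\|v\|.$$
Consequently,
$$|q_\tau(\partial)\bar f(B)|\le C^k\sqrt m\,(md)^{(k-1)/2}\Big(\frac S{md}\Big)^{r/4}\|\mathbf y\|\,\|v\|.$$
For $r=0$, the same bound follows directly from (6) and (7).

By (5) and the assumption on $S$, we have $(S/md)^{r/4}\le e^{-2Tr}\le e^{T-|\tau|}$. Finally,
$$\sum_\tau e^{-|\tau|}\le T\Big(\sum_{j\in\mathbb Z}e^{-|j|}\Big)^{k-1}\le T3^k.$$
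Summing over $\tau$ proves the lemma. ∎

We next construct a curve of priors along which the algorithm's acceptance probability changes only through $q_v(\partial)$.

Let $k$ be even and $\lambda=\min(\kappa-1,1)/8$. Let $J_0$ be the $k\times k$ tridiagonal matrix with diagonal entries $\lambda$ and neighboring entries $\lambda/4$. On $\mathbb R^k\oplus\mathbb R^k$, put
$$J=J_0\oplus J_0,\qquad g=\tfrac\lambda2(e_1,0),\qquad h_\varphi=2^{-k}(e_k\cos\varphi,\ e_k\sin\varphi).$$
Let $U$ be a $d\times2k$ matrix with i.i.d. $\mathcal N(0,1/d)$ entries and rows indexed by $2,\dots,p$. Set
$$\Sigma=I+\begin{pmatrix}\lambda&g^\top U^\top\\Ug&UJU^\top\end{pmatrix},\qquad\mu=\begin{pmatrix}0\\Uh_\varphi\end{pmatrix}.\tag{8}$$
The matrix $\begin{pmatrix}\lambda&g^\top\\g&J\end{pmatrix}$ has spectrum in $[0,2\lambda]$. Therefore
$$I\preceq\Sigma\preceq\big(1+2\lambda\max(1,\|U\|^2)\big)I.\tag{9}$$

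Given $U$, generate independent observations by
$$y_i\sim\mathcal N(0,\kappa),\qquad X_i\mid y_i\sim\mathcal N(y_i\mu,\Sigma).$$
The covariate matrix can be written as $B+W$, where, given $U$ and $\mathbf y$, the rows of $B$ are independent with laws $\mathcal N(y_i\mu,\Sigma-I)$. Let $P(\varphi)=\mathbb E\bar f(B)$ be the expected output, averaged also over $U$, the labels and the seed.

**Lemma 3.** *With $v=UJ^{k-1}h'_\varphi$, where the prime denotes differentiation in $\varphi$,*
$$P'(\varphi)=d^{-(k-1)}\,\mathbb E\big[q_v(\partial)\bar f(B)\big].$$

*Proof.* Condition on the labels and the seed, which are independent of $U$. Write $\langle\Psi\rangle=\mathbb E[\Psi(B)\mid U]$, and define
$$D_a=\sum_iy_i\partial_{ia},\qquad D_{aa'}=\sum_i\partial_{ia}\partial_{ia'}.$$
All sums over column indices below run from $2$ to $p$. By (G3),
$$\frac{\mathrm d}{\mathrm d\varphi}\mathbb E\langle\bar f\rangle=\mathbb E\sum_a(Uh'_\varphi)_a\langle D_a\bar f\rangle.\tag{10}$$
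For fixed $w\in\mathbb R^{2k}$, (G3) also shows that the derivative of $\langle\Psi\rangle$ with respect to $U$, in the direction $e_aw^\top$, is
$$(w^\top h_\varphi)\langle D_a\Psi\rangle+(w^\top g)\langle D_{a1}\Psi\rangle+\sum_{a'}(UJw)_{a'}\langle D_{aa'}\Psi\rangle.$$
If $w$ is orthogonal to both $h_\varphi$ and $g$, integration by parts in $U$ gives
$$\mathbb E\big[(Uw)_a\langle\Psi\rangle\big]=\frac1d\,\mathbb E\sum_{a'}(UJw)_{a'}\langle D_{aa'}\Psi\rangle.\tag{11}$$

Take $w_j=J^jh'_\varphi$. The two summands of $J$ are equal, so $w_j^\top h_\varphi=0$ for every $j$. Since $J_0$ is tridiagonal, $w_j^\top g=0$ for $j\le k-2$. We may therefore apply (11) to (10) successively with $w_0,\dots,w_{k-2}$. The result is
$$d^{-(k-1)}\,\mathbb E\sum_{a_1,\dots,a_k}(Uw_{k-1})_{a_k}\big\langle D_{a_1}D_{a_1a_2}\cdots D_{a_{k-1}a_k}\bar f\big\rangle.$$
The differential operator in this expression is $q_v(\partial)$. ∎

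We now complete the proof. Since $\Gamma\le2\log p$, taking $C$ large ensures that $p$ is large.

*Choice of parameters.* Let $k$ be the smallest even integer with $k\ge1+16\log p/\log\Gamma$. Then
$$k\le\frac{19\log p}{\log\Gamma},\qquad2^{-k}\le(\log p)^{-3}.$$
Regard the algorithm as having $S'=\max(S,\lceil p^{3/2}\rceil)$ bits, and put
$$\Lambda=\log(p^2/S'),\qquad T=\lfloor\Lambda/16\rfloor,\qquad m=\lceil n/T\rceil.$$
We have $\Lambda\ge\frac15\log(p^2/S)\ge\Gamma/5$ and $p/\Lambda\le m\le Cp/\Gamma$. Also,
$$\frac{md}{S'}\ge\frac{e^\Lambda}{2\Lambda}\ge e^{8T},\qquad k^2d\le S',\qquad k\le m\le d/4.$$
Append ignored observations so that the stream has length $Tm$. Lemma 2 then applies.

Use $\mathbb E\|v\|\le1$, $\mathbb E\|\mathbf y\|\le\sqrt{2\kappa n}$, $n\le p\log p$ and $e^T\le p^{1/32}$. For $\Gamma$ large enough, Lemmas 2 and 3 give
$$|P'(\varphi)|\le p^2(C/\Gamma)^{(k-1)/2}\le p^2\,\Gamma^{-(k-1)/4}\le p^{-2}.$$
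Any $[0,1]$-valued function of an algorithm's output is again an $S$-bit algorithm. The output laws at $\varphi=0$ and $\varphi=\pi/2$ are therefore within total variation distance $2p^{-2}$.

*The coefficient.* Put $\psi=e_1^\top\Sigma^{-1}\mu$. Block inversion gives
$$\psi=-\frac{g^\top Eh_\varphi}{1+\lambda-g^\top Eg},\qquad E=U^\top(I+UJU^\top)^{-1}U=\big((U^\top U)^{-1}+J\big)^{-1}.$$
Replacing $E$ by $(I+J)^{-1}$ turns this expression into $\delta\cos\varphi$, for a deterministic $\delta$. The denominator then lies in $[1,2]$, and
$$[(I+J_0)^{-1}]_{1k}=\frac{(-\lambda/4)^{k-1}}{\det(I+J_0)},\qquad0<\det(I+J_0)\le2^k.$$
Since $k$ is even,
$$\delta\ge(\lambda/16)^k\ge p^{-C/\log\Gamma}.$$

By (G1), the event $\|U^\top U-I\|\le C\sqrt{(\log p)/p}$ has probability at least $1-1/p$. Condition the prior on this event. On it,
$$|\psi-\delta\cos\varphi|\le C2^{-k}\sqrt{(\log p)/p}.$$
Now replace $\mu$ by $\mu+(\delta\cos\varphi-\psi)\Sigma e_1$. This makes $e_1^\top\Sigma^{-1}\mu=\delta\cos\varphi$ exactly. Given $U$, the Kullback–Leibler divergence between the two laws of the sample is at most $Cn|\psi-\delta\cos\varphi|^2$. By Pinsker's inequality, the replacement costs at most $C2^{-k}\log p\le C/\log^2p$ in total variation.

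*Membership in $\mathcal P$.* The resulting pair $(X,y)$ follows a Gaussian linear model with
$$H=\Sigma+\kappa\mu\mu^\top,\qquad\sigma^{-2}=\kappa^{-1}+\mu^\top\Sigma^{-1}\mu,\qquad\theta^\star=\sigma^2\Sigma^{-1}\mu.$$
We have $\|\mu\|\le C2^{-k}$ and $\|U\|^2\le2$. By (9), this law belongs to $\mathcal P$ for large $p$. Its first coefficient is $\sigma^2\delta\cos\varphi$.

Take $\varphi=\pi/2$ for $\pi_0$ and $\varphi=0$ for $\pi_1$. The total variation distance between the output laws is at most $2p^{-2}+2/p+C/\log^2p\le1/\log p$. ∎

### A.2 Proof of Theorem 2

We first work in exact arithmetic. Call a batch *good* if its empirical second moment matrix satisfies $H/2\preceq\widehat H\preceq2H$. A good batch has $\|I-\eta\widehat H\|\le1-1/(4\kappa)$. By (G1), a batch of size $m\ge100p$ is good with probability at least $1-2e^{-m/100}$.

The following lemma shows that the corrected burn-in has a small error in every fixed direction.

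**Lemma 4.** *Conditional on the burn-in covariates, if all burn-in batches are good, then*
$$\mathbb E\big[(\theta_0-\theta^\star)(\theta_0-\theta^\star)^\top\big]\preceq\frac CpI.$$

*Proof.* The choice of $b$ gives $\|A\|\le s/(C_1p)$. Unrolling (1) gives $u=(I-A)\theta^\star+\chi$. The noise $\chi$ is centered Gaussian, and summing a geometric series bounds its covariance by $(C/p)I$. In particular, $\mathbb E\|u\|^2\le C$.

Averaging (2) over the $z_i$ gives
$$\sum_{j\le j_0}A^ju=\theta^\star-A^{j_0+1}\theta^\star+\sum_{j\le j_0}A^j\chi.$$
We have $\|A\|^{2(j_0+1)}\le1/p$. If $s\ge2\log p$, this holds because $j_0+1>\log p$. Otherwise, already $\|A\|^2\le1/p$. The averaged estimator thus satisfies the claimed bound, and it remains to control the variance due to the $z_i$.

Fix $u$ and a unit vector $w$, and write $z_iz_i^\top=I+Y_i$. The centered $j$-th term of $w^\top\theta_0$ is a sum of fewer than $2^j$ expressions of the form
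$$\frac{(s-l)!}{s!}\sum_{i_1,\dots,i_l\text{ distinct}}w^\top A^{n_0}Y_{i_1}A^{n_1}\cdots Y_{i_l}A^{n_l}u,\tag{12}$$
where $1\le l\le j$ and $n_0+\dots+n_l=j$.

The sum in (12) is multilinear in independent centered matrices. Its second moment is unchanged if we replace $Y_i$ by $(G_i+G_i^\top)/2$, with independent complex Gaussian $G_i$, since in both cases
$$\mathbb E[Y_{aa'}\overline{Y_{bb'}}]=\delta_{ab}\delta_{a'b'}+\delta_{ab'}\delta_{a'b}.$$
After this replacement, the law of each $Y_i$ is invariant under multiplication by a phase. Terms with a repeated index are therefore orthogonal to terms with distinct indices. Dropping the distinctness restriction can only increase the second moment.

The unrestricted sum has the law of $s^{l/2}w^\top A^{n_0}Y_1\cdots Y_1A^{n_l}u$. This variable has mean zero, and its gradient with respect to $G_1$ has norm at most $Cl\,s^{l/2}\|A\|^j\|u\|\|Y_1\|^{l-1}$. Apply the Poincaré inequality and (G1), and use $s!/(s-l)!\ge(s/2)^l$. The $L^2$ norm of (12) is then at most
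$$\|A\|^j\big(C_2\sqrt{p/s}\big)^l\,\frac{\|u\|}{\sqrt p},$$
with an absolute constant $C_2\ge1$. For $C_1\ge4C_2$, the $j$-th term has standard deviation at most $2^{-j}\|u\|/\sqrt p$. Sum over $j$ and average over $u$. ∎

For both parts of the theorem, let $\Delta_j$ be the error of the $j$-th iterate. Update (1) becomes
$$\Delta_{j+1}=(I-\eta H)\Delta_j+\eta(\nu_j+\gamma_j),\tag{13}$$
where $\nu_j=m^{-1}\sum_{i\in\text{batch }j}X_i\varepsilon_i$ and $\gamma_j=(H-\widehat H_j)\Delta_j$. These are mutually uncorrelated martingale differences. The Gaussian fourth moment formula gives
$$\mathbb E[\nu_j\nu_j^\top]\preceq\frac{\kappa^2}mI,\qquad\mathbb E[\gamma_j\gamma_j^\top\mid\Delta_j]\preceq\frac{2\kappa^2\|\Delta_j\|^2}mI.\tag{14}$$

*Part (a).* The burn-in uses $o(n)$ observations, and its batches are all good with probability tending to one. Condition on this event. Put $v_j=\|\mathbb E\Delta_j\Delta_j^\top\|$. By (13) and (14),
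$$v_{j+1}\le\Big((1-\eta)^2+\frac p{2m}\Big)v_j+\frac1{4m}.$$
Eventually $p/m\le\eta$. Lemma 4 then yields $v_j\le C(1-\eta)^j/p+C/m$.

Sum (13) over a segment starting at index $a$, and use bars for averages over that segment:
$$\bar\Delta=H^{-1}\bar\nu+H^{-1}\bar\gamma+\frac{H^{-1}(\Delta_a-\Delta_{a+t})}{\eta t}.$$
Using $\mathbb E\|\Delta_j\|^2\le pv_j$, we obtain
$$tm\,\mathbb E\big[e_1^\top(\bar\Delta-H^{-1}\bar\nu)\big]^2\le C\Big(\frac1t+\frac pm+\frac m{tp}\Big)\le CR\,(p/n)^{1/3}.$$
The leading term $e_1^\top H^{-1}\bar\nu/\sqrt{V_{11}}$ is an average of $tm$ i.i.d. products of two independent standard normal variables. Different segments use disjoint observations, and $Rtm/n\to1$. The central limit theorem proves part (a).

*Part (b).* By (13), $\|\mathbb E\Delta_j\|\le e^{-\eta j}$. For $v_j=\|\operatorname{Cov}\Delta_j\|$, (14) gives
$$v_{j+1}\le v_j+\frac{3+2pv_j}{4m},\qquad v_0=0.$$
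Hence
$$v_k\le\frac3{2p}\Big(1+\frac p{2m}\Big)^k\le\frac3{2p}(1+\Gamma_0)^k\le2p^{-1/2}.$$
The first coordinate has mean squared error at most $e^{-2\eta k}+2p^{-1/2}$. Since $\Gamma_0\le\log p$, we have $k\to\infty$ as $p\to\infty$. Chebyshev's inequality gives the stated interval, with coverage at least $0.99$, after decreasing $c$.

*Finite precision.* The procedure stores $O(sp)$ numbers: the iterates, the partial gradient sums and the segment sums. Round each of them after every observation to a multiple of $\exp(-C\log^2n)$.

With probability $1-o(1)$, all observations and starting vectors have norm at most $n$, and all batches in part (a) are good. On this event the steps in part (a) are nonexpansive. The correction (2) is a polynomial of degree $O(\log p)$, with values and Lipschitz constant bounded by $n^{O(\log p)}$ on the relevant region. Part (b) has $O(\log p)$ steps, each with Lipschitz constant $n^{O(1)}$.

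Thus all stored values, and all factors amplifying rounding errors, are at most $\exp(O(\log^2n))$. For $C$ large, rounding changes the output by at most $1/n$. Each number takes $O(\log^2n)$ bits. ∎

### A.3 Proof of Corollary 1

For part 1, take $s=\lfloor cS/(p\log^2p)\rfloor$. Since $S\le p^2/\log p$, we have $\log(ep/s)\le C\log(p^2/S)$. Use $R=2$ and the Student interval of nominal level $0.96$. The convergence in Theorem 2(a) is uniform and $V_{11}\le\kappa$. So the required coverage and length hold once $p$ and $1/\Gamma$ exceed suitable constants.

For part 2, let $\delta=p^{-C/\log\Gamma}$ be the separation in Theorem 1. Under $\pi_1$, a valid interval meets $[\delta,\infty)$ with probability at least $0.95$. Under $\pi_0$, it therefore does so with probability at least $0.95-1/\log p$. It also contains zero with probability at least $0.95$. Its length is then at least $\delta$ with probability at least $0.9-1/\log p>1/2$, under $\pi_0$ and hence under some law in $\mathcal P$.

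Part 3 follows from Theorem 2(b), because $\Gamma/2\le\Gamma_0\le\Gamma/\epsilon$. ∎

### A.4 Proof of Corollary 2

Use the family (8) with uniform labels in $\{-1,1\}$. Lemmas 2 and 3 were proved conditionally on the labels. The subsequent total variation bounds use only $\mathbb Ey_i^2\le\kappa$, which still holds. After the same conditioning and shift of $\mu$, the law belongs to $\mathcal P_{\log}$, and its first logistic coefficient is $2\delta\cos\varphi$. The argument for part 2 of Corollary 1 is unchanged. ∎
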